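# Hubs and Centers: A Criterion for Polynomial Hubness in Every Norm, for Gaussian Clusters with Common Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hubs, the points that occur in very many nearest-neighbor lists, are usually explained by two claims: they lie near cluster centers, and they arise when intrinsic dimensionality is high. We prove precise forms of both claims for hubs of polynomial size. Consider $n$ independent points from a mixture of $n^{o(1)}$ Gaussians with a common covariance, and their $k$-nearest-neighbor graph with $k=n^{o(1)}$. The dimension, covariance, centers and norm are arbitrary and may vary with $n$. If a non-vanishing share of the edges ends at hubs of polynomial size, then almost all edges do, and they end inside ellipsoids of polynomially small mass around the centers. This happens if and only if an explicit intrinsic dimension, computed from local covariances, has order $\log n$. The usual local intrinsic dimension gives a necessary condition, but not a sufficient one. An example shows that the common covariance cannot be dropped.

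**Keywords:** nearest neighbors, hubness, spatial centrality, intrinsic dimensionality, Gaussian mixtures

## 1. Introduction

In a $k$-nearest-neighbor ($k$-NN) graph every point sends out $k$ edges, but the number $N_k$ of edges it receives can vary widely. In high dimensions a few *hubs* often collect most edges, while many *antihubs* collect none. Radovanović et al. (2010) showed that this *hubness* affects a broad range of learning methods, and gave the explanation that has become standard. According to it, hubs are the points unusually close to the center of their cluster, and the strength of the effect is set by intrinsic dimensionality.

Their evidence was an extensive set of experiments, together with a theorem on mean Euclidean distances in standard normal data. They left the connection with the distribution of $N_k$ open. Behind that problem lie two larger questions. Is centrality the cause of hubness, or only one of several possible causes? And which intrinsic dimension decides whether hubs appear?

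This paper answers both questions for hubs of size $n^{\varepsilon}$, in data formed by $n^{o(1)}$ Gaussian clusters with a common covariance, and for $k=n^{o(1)}$. We allow every norm and every relation between dimension and sample size. Within this class, centrality is the only cause: no norm can direct a fixed share of the edges to polynomial hubs without directing almost all edges into small ellipsoids around the centers. Whether this happens is decided by the sum of the squared eigenvalues of one explicit matrix. The familiar local intrinsic dimension equals the sum of the same eigenvalues up to a factor of two, so it is related to hubness but does not determine it.

Section 2 reviews related work. Section 3 describes the model and defines the dimension. Section 4 states the main results and explains the mechanism. Section 5 gives the proofs and discusses the assumptions. Section 6 derives consequences for local intrinsic dimension and distance concentration, and Section 7 concludes.

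## 2. Related Work

Newman et al. (1983) and Newman and Rinott (1985) studied i.i.d. coordinates and distances that are sums over coordinates, letting the dimension tend to infinity before the sample size. In that setting a single correlation decides whether $N_1$ is asymptotically Poisson or has diverging variance. Angiulli (2018) obtained high-dimensional approximations to the distribution of $N_k$ under Euclidean distance.

The closest result we know is due to H. Chen (2026, Theorems 1 and 2). It concerns standard normal data, Euclidean distance, and dimension proportional to $\log n$. There the nearest neighbor has a smaller norm than a typical point, and the second moment of $N_1$ grows polynomially, with exact constants. We do not obtain exact exponents. We prove an equivalence that holds for all norms, covariances and growth rates, where explicit distance distributions are unavailable.

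On the empirical side, Low et al. (2013) argued that hubness reflects boundaries and density gradients more than dimensionality. Flexer and Schnitzer (2015) found that it depends on the choice of $l_p$ distance. Centering methods for reducing hubness (Suzuki et al., 2013; Hara et al., 2015) are motivated by the centrality explanation.

Our proofs use inequalities for convex functions of Gaussian vectors (Paouris and Valettas, 2018; W.-K. Chen, 2023). One auxiliary step, Proposition 9, is an analogue for Hessians of the noise sensitivity theorem of Benjamini et al. (1999). The idea that second-order Hermite coefficients act as influences in convex problems comes from De et al. (2021).

## 3. The Setting

We begin with an example (Section 3.1), then specify the data (Section 3.2) and the relevant dimension (Section 3.3). Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor, and $\ell=\log n$.

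### 3.1 A Motivating Example

Take standard normal data with dimension $d\gg\log n$. In the expansion $|x-y|^2=|x|^2+|y|^2-2\langle x,y\rangle$, the term $|y|^2$ gives a short vector $y$ an advantage with every query. The maximum norm has no such expansion. Section 6 proves that Euclidean distance produces polynomial hubs here, while the maximum norm produces none. Yet the data are identical, and in both cases distances concentrate and the local intrinsic dimension is much larger than $\log n$. A criterion for hubness must separate these two cases.

### 3.2 The Data Model

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$. Neighbors are determined by a norm $\|\cdot\|$ with closed balls $B(x,r)$, and $N_k(X_i)$ counts the other points that have $X_i$ among their $k$ nearest neighbors. We assume $k=n^{o(1)}$.

All objects may depend on $n$, and limits are taken along any sequence of sample sizes tending to infinity. A quantity is *polynomially small* if it is at most $n^{-c}$ for some fixed $c>0$ and all large $n$.

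The main example is $\mu=\sum_{j=1}^M w_j\,\mathcal N(m_j,\Sigma)$, with $M=n^{o(1)}$, arbitrary weights and centers, and $\Sigma$ positive definite. Since the norm is arbitrary, a linear change of coordinates lets us take $\Sigma=I$, and we do so. Write $\gamma=\mathcal N(0,I)$, with density $\phi$, and let $X,Y,Z$ be independent with law $\gamma$.

The proofs need less than exact normality. We call $\mu=\sum_{j=1}^M w_j\mu_j$ *admissible*, with centers $m_j$, if $M=n^{o(1)}$ and there is $\eta=o(1)$ such that

$$\mu_j(m_j+S)\le n^{\eta}\gamma(S)^{1-\eta},\qquad \gamma(S)\le n^{\eta}\mu_j(m_j+S)^{1-\eta}\tag{1}$$

for all $j$ and all Borel sets $S$. Such a law has a density, so ties have probability zero.

Condition (1) allows each cluster density to be distorted by a factor $n^{o(1)}$. It also allows Gaussian noise added to any independent signal whose support is covered by $n^{o(1)}$ Euclidean balls of radius $o(\sqrt\ell)$. This follows from Hölder's inequality, in the form $\gamma(S+u)\le e^{|u|^2/(2\eta)}\gamma(S)^{1-\eta}$.

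### 3.3 The Centrality Dimension

The function $\Lambda(r)=-\mathrm E\log\gamma(B(X,r))$ decreases strictly and continuously from $\infty$ to $0$. Define $r_t$ by $\Lambda(r_t)=t$, and put

$$V_t(x)=-\log\gamma(B(x,r_t)),\qquad \nu_{t,x}=\gamma(\,\cdot\mid B(x,r_t)).$$

Thus $r_\ell$ is the radius at which a typical ball has mass about $1/n$. We set $r_0=\infty$ and $V_0=0$.

**Definition 1** *Let $A_t=I-\mathrm E\,\mathrm{Cov}(\nu_{t,X})$ and $\kappa(t)=\operatorname{tr}A_t^2$. The* centrality dimension *at sample size $n$ is $\kappa_n=\kappa(\log n)$.*

An eigenvalue of $A_t$ is the fraction of variance removed, in the corresponding direction, by restricting the data to a neighborhood. It is near one if neighborhoods resolve that direction and near zero if they ignore it. For a fixed normed space, $\kappa_n\to d$. In general, Lemma 4 gives $\kappa_n\le\min(d,4\log n)$.

## 4. The Origins of Polynomial Hubs

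Section 4.1 states the results, and Section 4.2 outlines why they hold.

### 4.1 The Criterion

**Theorem 2** *Let $\mu$ be admissible, let the norm be arbitrary, and let $k=n^{o(1)}$. The following are equivalent.*

**(a)** Hubs. *For some $\varepsilon>0$ and all large $n$, the expected share of the $kn$ edges that end at points with $N_k\ge n^\varepsilon$ is at least $\varepsilon$.*

**(b)** Antihubs. *The probability $\mathrm P(N_k(X_1)>0)$ is polynomially small.*

**(c)** Centrality. *There are ellipsoids $\mathcal E$ centered at the origin such that $\mathcal U=\bigcup_j(m_j+\mathcal E)$ has polynomially small $\mu$-mass and, except with polynomially small probability, contains all $k$ nearest neighbors of $X_1$.*

**(d)** Dimension. $\liminf\kappa_n/\log n>0$.

*When these hold, one can take $\mathcal E=\{y:y^\top A_\ell\,y\le\operatorname{tr}A_\ell-b\log n\}$ for a constant $b>0$. If instead $\kappa_n=o(\log n)$, the share in* (a) *tends to zero for every $\varepsilon>0$.*

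Condition (d) involves neither $k$ nor the centers and weights.

Condition (b) forces polynomial skewness of $N_k$, the measure of hubness used by Radovanović et al. (2010). Indeed, with $p=\mathrm P(N_k>0)$, Hölder's inequality gives $\mathrm EN_k^3\ge p^{-1/2}(\mathrm EN_k^2)^{3/2}$. Hence the standardized third moment is at least $p^{-1/2}-3$ once $p\le 1/9$.

Theorem 2 concerns typical edges. For a single Gaussian we can also control the largest hub.

**Theorem 3** *Let $\mu=\gamma$, let the norm be arbitrary, and let $k=n^{o(1)}$. If $\sup_{t\le\ell}\kappa(t)=o(\ell)$, then for all fixed $\varepsilon,D>0$ and all large $n$,*

$$\mathrm P\Big(\max_iN_k(X_i)>n^\varepsilon\Big)\le n^{-D}.$$

*In particular, every fixed moment of $N_k$ is $n^{o(1)}$. Otherwise, along a subsequence, there are $c>0$ and sample sizes $n'\in[n^c,n]$ at which* (a)–(d) *hold.*

So even one polynomial hub, if it occurs with non-vanishing probability, implies the full centrality picture for subsamples of polynomial size, along a subsequence.

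### 4.2 The Mechanism

The Hessian of $V_t$ records how much variance a neighborhood loses. Its gradient records how far the neighborhood's mean moves from the center. When we average over queries, the lost variance pulls neighbors inward and the moving means push them outward. If $\kappa_n$ has order $\log n$, the first effect wins by order $\log n$, which produces the ellipsoid.

The converse is harder. A small $\kappa_n$ says only that the quadratic part of $V_\ell$ is small, and popularity might still depend on features of higher degree. We use convexity to exclude this. All sample points then have nearly the same ball mass on the logarithmic scale, so none receives many short edges.

## 5. Proofs and Discussion

Sections 5.1 and 5.2 prove the two theorems. Section 5.3 discusses their scope.

### 5.1 Proof of Theorem 2

We review known inequalities (Section 5.1.1), study $V_t$ (Section 5.1.2), locate the neighbors (Section 5.1.3), and exclude higher-degree effects (Section 5.1.4). Section 5.1.5 assembles the proof.

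#### 5.1.1 Known Results

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). For symmetric convex $S$ and all $h$, we have $\gamma(S+h)\le\gamma(S)$ (Anderson, 1955).

**(F2)** Call a probability measure $\nu$ *strongly log-concave* if it has a log-concave density with respect to $\gamma$. Such a measure has three properties (Talagrand, 1996; Bobkov and Ledoux, 2000):

- $\mathrm{Var}_\nu f\le\mathrm E_\nu|\nabla f|^2$.
- If $f$ is 1-Lipschitz, then $\nu(f\ge\mathrm E_\nu f+z)\le e^{-z^2/2}$ for $z\ge0$.
- Any law $\nu'$ can be coupled with $\nu$ at mean squared Euclidean distance at most $2\,\mathrm{KL}(\nu'\|\nu)$.

**(F3)** Let $f$ be convex with $\mathrm Ef(X)^2<\infty$. Then for $z>0$,

$$\mathrm P(f(X)\le\mathrm Ef-z)\le e^{-z^2/(2\mathrm{Var}f)}.$$

Moreover, $\theta\mapsto\theta^{-1}\log\mathrm Ee^{-\theta f(X)}$, with value $-\mathrm Ef$ at zero, is concave on $[0,\infty)$. These are Theorems 3 and 1 of W.-K. Chen (2023). The latter assumes finite exponential moments, but the form stated here follows by approximating $f$ from below by convex Lipschitz functions.

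We also use Hermite expansions. Let $\Pi_p$ be the projection onto degree $p$, and let $P_\rho=\sum_p\rho^p\Pi_p$. Then $P_\rho f(x)=\mathrm Ef(\rho x+\sigma Z)$, where $\sigma=\sqrt{1-\rho^2}$. For an ordered list $I$ of $p$ coordinates, let $h_I=(-1)^p\partial_I\phi/\phi$. The standard identities are

$$\Pi_pf=\frac1{p!}\sum_I\mathrm E[fh_I]\,h_I,\qquad \sum_I(\mathrm E\,\partial_If)^2=p!\,\mathrm E(\Pi_pf)^2,\tag{2}$$

$$\partial_IP_\rho f(x)=(\rho/\sigma)^p\,\mathrm E[f(\rho x+\sigma Z)h_I(Z)].\tag{3}$$

In particular, a vector field $g$ satisfies $\|\mathrm E\nabla g\|_F^2\le\mathrm E|g|^2$.

#### 5.1.2 Properties of Ball Masses

Put $\psi(a)=-\log(1-a)-a$, so that $\psi(a)\ge a^2/2$ on $[0,1)$. Put also $\Delta_t(h)=\mathrm EV_t(X+h)-t$.

**Lemma 4** *Let $t>0$.*

**(i)** *$V_t$ is even and smooth, $\nabla V_t(x)$ is the mean of $\nu_{t,x}$, and $0\preceq\nabla^2V_t(x)=I-\mathrm{Cov}(\nu_{t,x})\preceq I$. The matrix $A_t=\mathrm E\nabla^2V_t$ is positive definite.*

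**(ii)** *$|\nabla V_t|^2+\operatorname{tr}\psi(\nabla^2V_t)\le2V_t$. Hence $\sqrt{2V_t}$ is 1-Lipschitz, $\operatorname{tr}\psi(A_t)\le2t$, and $\kappa(t)\le\mathrm E\|\nabla^2V_t\|_F^2\le4t$.*

**(iii)** *For $0\le s<t$, we have $|\nabla V_t-\nabla V_s|^2\le2(V_t-V_s)$.*

**(iv)** *$\mathrm E|\nabla V_t(X+h)-\nabla V_t(X)|^2\le2\Delta_t(h)$.*

**(v)** *For fixed $\delta\in(0,1]$, the following events have polynomially small probability, uniformly in $h$ and $t\le\ell$:*

$$V_t(X)>t+\delta\ell,\qquad V_t(X+h)<t+\min(\Delta_t(h),\ell)-\delta\ell.$$

**Proof** (i) The formulas follow by differentiating $\int_{B(0,r_t)}\phi(x+z)\,dz$, and convexity follows from (F1). If $u^\top A_tu=0$ for some $u\ne0$, then $V_t$ is affine on the line $\mathbb Ru$. This is impossible, since $V_t$ tends to infinity in both directions.

(ii) We have $V_t(x)=\mathrm{KL}(\nu_{t,x}\|\gamma)$. This is at least the divergence from $\gamma$ of the Gaussian with the same mean and covariance as $\nu_{t,x}$, which gives the first inequality. The bounds on $A_t$ follow from Jensen's inequality.

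(iii) The measure $\nu_{s,x}$ is strongly log-concave, and $\mathrm{KL}(\nu_{t,x}\|\nu_{s,x})=V_t(x)-V_s(x)$. Compare the two means using the coupling in (F2).

(iv) A convex function $V$ with Hessian at most $I$ satisfies

$$\tfrac12|\nabla V(x+h)-\nabla V(x)|^2\le V(x+h)-V(x)-\langle\nabla V(x),h\rangle.$$

Take expectations and use $\mathrm E\nabla V_t=0$.

(v) The function $f=\sqrt{2V_t(\cdot+h)}$ is 1-Lipschitz, so its mean is within $1$ of $(\mathrm Ef^2)^{1/2}$. Each event, with $h=0$ for the first, forces $f$ to differ from $(\mathrm Ef^2)^{1/2}$ by at least $\delta\sqrt\ell/2$. Apply (F2). ∎

#### 5.1.3 The Position of Neighbors

Write $A=A_\ell$ and $Q(y)=y^\top Ay$.

**Lemma 5** *Fix $b>0$. Uniformly over strongly log-concave $\nu$ whose mean has length at most $2\sqrt\ell$, the probability $\nu(|Q-\mathrm E_\nu Q|\ge b\ell)$ is polynomially small.*

**Proof** Since $\mathrm{Cov}(\nu)\preceq I$ and $\operatorname{tr}A^2\le4\ell$, we have $\mathrm E_\nu|Ay|^2\le8\ell$. By (F2), the convex set $\{|Ay|\le5\sqrt\ell\}$ has mass at least $1-n^{-2}$. On this set $Q$ is $10\sqrt\ell$-Lipschitz. Let $\tilde Q$ be an extension to $\mathbb R^d$ with the same constant.

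Both $Q$ and $\tilde Q$ have variance $O(\ell)$, and they agree with probability tending to one. Their means therefore differ by $O(\sqrt\ell)$. Now apply the concentration bound in (F2) to $\tilde Q$. ∎

Let $\bar\nu_{t,h}=\mathrm E\,\nu_{t,X+h}$. This is the law of a neighbor taken from the cluster centered at $0$, for a query from a cluster centered at $h$.

**Lemma 6** *Suppose $\kappa_n\ge\beta\ell$ for a fixed $\beta>0$. There are $b,\alpha,c\in(0,1)$, depending only on $\beta$, such that for large $n$ the ellipsoid $\mathcal E=\{Q\le\operatorname{tr}A-b\ell\}$ satisfies $\gamma(\mathcal E)\le n^{-c}$, and*

$$\bar\nu_{t,h}(\mathcal E^c)\le n^{-2c}\quad\text{whenever }(1-\alpha)\ell\le t\le\ell\text{ and }\Delta_t(h)\le\alpha\ell.$$

**Proof** The density of $\bar\nu_{t,h}$ with respect to $\gamma$ is

$$y\mapsto\int\mathbf 1\{\|x-y\|\le r_t\}\,e^{V_t(x)}\phi(x-h)\,dx.$$

The integrand is log-concave in $(x,y)$, because $\nabla^2V_t\preceq I$. So $\bar\nu_{t,h}$ is strongly log-concave by (F1). Let $g(x)=\nabla V_t(x+h)$. By Lemma 4(i), this measure has mean $\mathrm Eg$, and

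$$\mathrm E_{\bar\nu_{t,h}}Q=\operatorname{tr}A-\operatorname{tr}(A\,\mathrm E\nabla g)+\mathrm E[g^\top Ag].\tag{4}$$

First take $t=\ell$ and $h=0$, and call the field $g_0$. For a mean-zero function $f$, the Hermite expansion gives $\mathrm Ef^2\le\frac12(|\mathrm E\nabla f|^2+\mathrm E|\nabla f|^2)$. Apply this to $f=\langle u,g_0\rangle$ and use $(\nabla^2V_\ell)^2\preceq\nabla^2V_\ell$. We obtain $\mathrm E[g_0g_0^\top]\preceq\frac12(A^2+A)$, so (4) is at most $\operatorname{tr}A-\frac12\operatorname{tr}(A^2-A^3)$.

Choose $a_0<1$ with $\psi(a_0)\ge4/\beta$. By Lemma 4(ii), at most $\beta\ell/2$ eigenvalues of $A$ exceed $a_0$. Hence $\operatorname{tr}(A^2-A^3)\ge(1-a_0)\beta\ell/2$. With $b=(1-a_0)\beta/16$, the value of (4) for $g_0$ is at most $\operatorname{tr}A-4b\ell$.

Now put $\alpha=b^2/64$ and take $t,h$ as in the statement. Lemma 4 gives

$$\mathrm E|g_0|^2\le2\ell,\qquad \mathrm E|g|^2\le4\ell,\qquad \mathrm E|g-g_0|^2\le8\alpha\ell.$$

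Replacing $g_0$ by $g$ therefore changes (4) by at most

$$\sqrt{8\alpha\ell}\,\big(\|A\|_F+\sqrt{2\ell}+2\sqrt\ell\big)\le16\sqrt\alpha\,\ell=2b\ell.$$

So $Q$ has mean at most $\operatorname{tr}A-2b\ell$ under $\bar\nu_{t,h}$, and mean $\operatorname{tr}A$ under $\gamma$. Apply Lemma 5 to both measures. ∎

#### 5.1.4 Convex Functions with a Small Mean Hessian

For a matrix-valued function $F$, write $\|F\|_{(q)}=(\mathrm E\operatorname{tr}(F^*F)^{q/2})^{1/q}$. We need two interpolation lemmas. The first is an instance of the K-convexity bounds of Pisier (1982).

**Lemma 7** $\|\Pi_jF\|_{(4)}\le3^j\|F\|_{(4)}$.

**Proof** The operator $P_z$ contracts $\|\cdot\|_{(2)}$ for complex $|z|\le1$, and contracts every $\|\cdot\|_{(q)}$ for $z\in[-1,1]$. Apply the interpolation theorem of Stein (1956) on the upper and lower half discs. It shows that $P_z$ contracts $\|\cdot\|_{(4)}$ whenever the harmonic measure $\frac2\pi\big|\arg\frac{1+z}{1-z}\big|$ of the semicircle is below $1/2$. This includes all $|z|\le1/3$, and Cauchy's formula finishes the proof. ∎

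**Lemma 8** *For a finite family $\mathbf a=(\mathbf a_i)$ of real matrices, put $[\mathbf a]=\|\sum_i\mathbf a_i^\top\mathbf a_i\|_F^{1/2}$. For four families of compatible sizes,*

$$\Big|\sum_{i,j}\operatorname{tr}(\mathbf a_i\mathbf b_j\mathbf c_i\mathbf d_j)\Big|\le[\mathbf a][\mathbf b][\mathbf c][\mathbf d].$$

**Proof** Normalize the four factors on the right to one. Write $\mathbf a_i=\hat{\mathbf a}_i|\mathbf a|$, where $|\mathbf a|=(\sum_i\mathbf a_i^\top\mathbf a_i)^{1/2}$ and $\sum_i\hat{\mathbf a}_i^\top\hat{\mathbf a}_i\preceq I$. Define $\mathbf a_i(z)=\hat{\mathbf a}_i|\mathbf a|^{2z}$, taking powers on the range of $|\mathbf a|$. Define $\mathbf c_i(z)$ in the same way, and define $\mathbf b_j(z)$ and $\mathbf d_j(z)$ with exponent $2-2z$.

On $\operatorname{Re}z=1$, the families $\mathbf a(z)$ and $\mathbf c(z)$ each have total squared Frobenius norm at most one. Also $\sum_j\mathbf b_j(z)^*\mathbf b_j(z)\preceq I$, and likewise for $\mathbf d$. By Cauchy–Schwarz, the sum of traces has modulus at most

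$$\Big(\sum_{i,j}\|\mathbf d_j(z)\mathbf a_i(z)\|_F^2\Big)^{1/2}\Big(\sum_{i,j}\|\mathbf b_j(z)\mathbf c_i(z)\|_F^2\Big)^{1/2}\le1.$$

On $\operatorname{Re}z=0$, the grouping $(\mathbf a_i\mathbf b_j)(\mathbf c_i\mathbf d_j)$ gives the same bound. Apply the three-lines theorem at $z=1/2$. ∎

**Proposition 9** *Consider a sequence of smooth convex functions $V$, in arbitrary dimensions, each with a bounded Hessian. Suppose that $\mathrm E\nabla V=0$ and $\mathrm E\|\nabla^2V\|_F^2\le1$. If $\|\mathrm E\nabla^2V\|_F\to0$, then $\mathrm E|\nabla V|^2\to0$.*

**Proof** We have $\mathrm E|\nabla V|^2=\sum_{p\ge0}\|\Pi_p\nabla^2V\|_{(2)}^2/(p+1)$. So it suffices to show that $\|\Pi_pH\|_{(2)}\to0$ for each fixed $p$, where $H=P_{1/2}\nabla^2V$. The field $H$ is positive semidefinite, and it is the Hessian of $4P_{1/2}V$. We use the first property to take a square root and the second to permute indices.

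*Step 1: a smooth square root.* Fix $\rho\in(0,1)$, and let $L=H^{1/2}$ and $F=P_\rho L$. Then $\|F\|_{(4)}\le\|L\|_{(4)}\le1$. Constants $C$ below depend only on $\rho$ and the degrees involved.

Positive semidefinite matrices satisfy $\operatorname{tr}(L-L')^4\le\|L^2-L'^2\|_F^2$, by the argument of Powers and Størmer (1970). Namely, a unit eigenvector $e$ of $L-L'$ with eigenvalue $\lambda$ has

$$|e^\top(L^2-L'^2)e|=|\lambda|\,e^\top(L+L')e\ge\lambda^2.$$

Next,

$$\mathrm E\|H(X)-H(\rho X+\sigma Z)\|_F^2\le2\max_p4^{-p}(1-\rho^p)\le1-\rho.$$

Jensen's inequality now gives $\|L-F\|_{(4)}^4\le1-\rho$, and Hölder's inequality gives

$$\|H-F^2\|_{(2)}\le2(1-\rho)^{1/4}.\tag{5}$$

*Step 2: Gram matrices.* Let $f_{u,I}\in L^2(\gamma;\mathbb R^d)$ be column $u$ of $\partial_IF$. Let $G_j=G_j(\rho)$ be the Gram matrix of the $f_{u,I}$ with $|I|=j$. We claim that

$$\|G_j\|_F^2\le C\,\|\Pi_{\le2j}H\|_{(2)}\le C.\tag{6}$$

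Expanding the square gives $\|G_j\|_F^2=\mathrm E\|\sum_I\partial_IF(Y)\,\partial_IF(X)\|_F^2$. Put $R_y(z)=\sum_I\partial_IF(y)h_I(z)$. By (2) and (3), $R_y$ is $j!(\rho/\sigma)^j$ times the degree-$j$ projection of $z\mapsto L(\rho y+\sigma z)$. So $\mathrm E\operatorname{tr}R_Y(Z)^4\le C$ by Lemma 7. Using (3) again,

$$\sum_I\partial_IF(y)\,\partial_IF(x)=(\rho/\sigma)^j\,\mathrm E[R_y(Z)L(\rho x+\sigma Z)].$$

Jensen's inequality yields $\|G_j\|_F^2\le C\,\mathrm E\operatorname{tr}[R_Y(Z)^2P_\sigma H(Z)]$. Since $R_y^2$ has degree at most $2j$, Cauchy–Schwarz proves (6).

For $j<a$, let $G_{a,j}$ be the matrix with entries $\sum_{|K|=a-j}\langle f_{u,IK},f_{v,JK}\rangle$, where $|I|=|J|=j$. Then

$$0\preceq G_{a,j}(\rho)\preceq C\,G_j(\sqrt\rho).\tag{7}$$

Indeed, its quadratic form at $w$ is $\sum_K\mathrm E|\partial_K\varphi|^2$, where $\varphi=\sum w_{u,I}f_{u,I}$. We have $\varphi=\rho^{j/2}P_{\sqrt\rho}\,\varphi'$, where $\varphi'$ is the same combination formed with parameter $\sqrt\rho$. The form is therefore at most $\sup_p(p^{a-j}\rho^p)\,\mathrm E|\varphi'|^2$.

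*Step 3: two expansions of one tensor.* Assume inductively that $\|\Pi_{\le2a-2}H\|_{(2)}\to0$. For $a=1$ this is the hypothesis. By (6) and (7), both $\|G_j\|_F$ and $\|G_{a,j}\|_F$ tend to zero for all $j<a$.

Let $p\in\{2a-1,2a\}$, and let $T$ be the tensor with entries $\mathrm E\,\partial_IH_{uv}$, $|I|=p$. It is symmetric in all of its $p+2$ slots, and $\|T\|_F^2=p!\,\|\Pi_pH\|_{(2)}^2$. For $v\in\{2,3\}$ and a set $S$ of slots containing $1$ but not $v$, define

$$\Gamma_{S,v}(i_1,\dots,i_{p+2})=\big\langle f_{i_1,\,i_{S\setminus\{1\}}},\ f_{i_v,\,i_{S^c\setminus\{v\}}}\big\rangle.$$

Leibniz's rule for $F^2$, together with (2) and (5), gives

$$\Big\|T-\sum_S\Gamma_{S,v}\Big\|_F\le\xi:=2\sqrt{p!}\,(1-\rho)^{1/4}\tag{8}$$

for $v=2$. By the symmetry of $T$, it also holds for $v=3$.

Cauchy–Schwarz gives $\|\Gamma_{S,v}\|_F^2\le\|G_{|S|-1}\|_F\,\|G_{|S^c|-1}\|_F$. So every term in the sum tends to zero, unless $p=2a$ and $|S|=a+1$. For $p=2a-1$ this gives $\limsup\|T\|_F\le\xi$. For $p=2a$, each remaining term has norm $\|G_a\|_F$.

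*Step 4: the remaining terms.* Let $p=2a$. Fix a set $S_0$ of size $a+1$ that contains $1$ and $2$ but not $3$. We claim that

$$\langle\Gamma_{S_0,3},\Gamma_{S,v}\rangle\to0\qquad\text{whenever }|S|=a+1\text{ and }S\ne S_0.\tag{9}$$

Let $I_1,I_2,I_3,I_4$ be the index lists in the slots $S_0\cap S$, $S_0\setminus S$, $S\setminus S_0$ and $(S_0\cup S)^c$, respectively. Each has length between $1$ and $a$. Expand the vectors $f$ in an orthonormal basis of their span, with basis indices $e,e'$. The inner product in (9) becomes

$$\sum U_1(I_1,I_2,e)\,U_2(I_3,I_4,e)\,U_3(I_1,I_3,e')\,U_4(I_2,I_4,e').$$

Each $U_i$ is the coordinate array of $(f_{u,I})_{|I|=a}$, with its indices regrouped. The column index $u$ of $U_1,U_2,U_3,U_4$ occupies slot $1,3,1,v$, respectively.

Any two of these arrays share exactly one argument. Hence Lemma 8 applies to every cyclic ordering of them. In that bound, each array contributes the square root of the Frobenius norm of its Gram matrix indexed by the argument it shares with its successor. If that argument is $e$ or $e'$, the contribution is $\|G_a\|_F^{1/2}\le C$. If it is a list containing the array's column index, the contribution is $\|G_{a,j}\|_F^{1/2}$ for some $j<a$, which tends to zero. There are two cases.

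- If $3\notin S$, then slot $3$ lies in $I_4$. Use the order $U_2,U_4,U_3,U_1$, whose shared arguments are $I_4,e',I_1,e$.
- If $3\in S$, then $v=2$, slot $3$ lies in $I_3$, and slot $2$ lies in $I_2$. Use the order $U_2,U_3,U_4,U_1$, whose shared arguments are $I_3,e',I_2,e$.

In both cases two factors are bounded and two tend to zero. This proves (9).

Now pair both versions of (8) with $\Gamma_{S_0,3}$. The set $S_0$ occurs in the sum for $v=3$, but not in the sum for $v=2$. Subtracting gives $\|G_a\|_F^2\le2\xi\|G_a\|_F+o(1)$. Thus $\limsup\|G_a\|_F\le2\xi$, and (8) yields $\limsup\|T\|_F\le(1+2^{p+1})\xi$.

The tensor $T$ does not depend on $\rho$. Letting $\rho\to1$ shows that $\|T\|_F\to0$ for both values of $p$, which completes the induction. ∎

#### 5.1.5 The Main Result

We now prove that conditions (a)–(d) are equivalent for admissible data in every norm. By (1), a bound $n^{-a}$ on a probability, with $a$ fixed, passes between $\gamma$ and any centered cluster with an error $o(1)$ in the exponent. Union bounds over clusters have the same cost.

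**Proof of Theorem 2** We first show that for fixed $\delta\in(0,1/2)$ and $t=(1-2\delta)\ell$,

$$\mathrm P\big(\text{some }k\text{-NN edge from }X_1\text{ is longer than }r_t\big)\text{ is polynomially small.}\tag{10}$$

Clusters of weight below $n^{-\delta/4}$ have polynomially small total weight. If $X_1$ comes from any other cluster, Lemma 4(v) and (1) give $\mu(B(X_1,r_t))\ge n^{-1+\delta/2}$, except with polynomially small probability. Since $k=n^{o(1)}$, a binomial tail bound proves (10).

*(d) implies (c).* Take $\mathcal E,\alpha,c$ from Lemma 6. Let $\delta=\min(\alpha,c)/4$ and $t=(1-2\delta)\ell$. We claim that, uniformly in $h$ and except with polynomially small probability,

$$\gamma\big(B(X+h,r_t)\setminus\mathcal E\big)=e^{-V_t(X+h)}\,\nu_{t,X+h}(\mathcal E^c)\le n^{-1-\delta}.\tag{11}$$

If $\Delta_t(h)>\alpha\ell$, Lemma 4(v) gives $V_t(X+h)\ge(1+\delta)\ell$, which suffices. Otherwise it gives $V_t(X+h)\ge(1-3\delta)\ell$, while Lemma 6 and Markov's inequality give $\nu_{t,X+h}(\mathcal E^c)\le n^{-c}$. So (11) holds in both cases.

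Apply (11) to all shifts $h=m_i-m_j$ and use (1). Except with polynomially small probability, $\mu(B(X_1,r_t)\setminus\mathcal U)\le n^{-1-\delta/2}$. In that case the set $B(X_1,r_t)\setminus\mathcal U$ contains another sample point with probability at most $n^{-\delta/2}$. Together with (10), this places the neighbors of $X_1$ in $\mathcal U$. Finally, $\gamma(\mathcal E+h)\le n^{-c}$ for every $h$ by (F1), so $\mu(\mathcal U)\le n^{-c+o(1)}$.

*(c) implies (b).* Counting the edges that end outside $\mathcal U$ gives

$$\mathrm P(N_k(X_1)>0)\le\mu(\mathcal U)+k\,\mathrm P(\text{some }k\text{-NN of }X_1\text{ lies outside }\mathcal U).$$

*(b) implies (a).* Suppose $\mathrm P(N_k>0)\le n^{-c}$ and $\varepsilon<\min(c,1)$. Then $\mathrm E[N_k\mathbf 1\{N_k<n^\varepsilon\}]\to0$. Since $\mathrm EN_k=k$, the share in (a) tends to one.

*(a) implies (d).* By passing to a subsequence, it suffices to prove the last assertion of the theorem. So suppose $\kappa_n=o(\ell)$. Lemma 4(ii) lets us apply Proposition 9 to $V_\ell/(2\sqrt\ell)$, giving $\mathrm E|\nabla V_\ell|^2=o(\ell)$.

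Fix $\varepsilon\in(0,1)$. Choose $\delta>0$ with $2\delta+\sqrt{30\delta}<\varepsilon/3$, and put $t=(1-2\delta)\ell$. By Lemma 4(iii), $\mathrm{Var}\,V_t\le\mathrm E|\nabla V_t|^2\le5\delta\ell$ for large $n$. The sublevel sets of $V_t$ are symmetric and convex. So (F1) and (F3) give, for every $h$,

$$\mathrm P\big(V_t(X+h)\le t-\sqrt{30\delta}\,\ell\big)\le n^{-3}.$$

Use (1) and a union bound over all sample points and clusters. With probability tending to one, every ball $B(X_i,r_t)$ has $\mu$-mass at most $n^{-1+\varepsilon/3}$. By Chernoff's bound, with probability tending to one each of these balls contains at most $n^{\varepsilon/2}$ other sample points.

At most $kn^{1-\varepsilon}$ points have $N_k\ge n^\varepsilon$. On the event just described, they receive at most $kn^{1-\varepsilon/2}$ edges of length at most $r_t$. By (10), longer edges have a vanishing expected share. So the share in (a) tends to zero. ∎

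### 5.2 Proof of Theorem 3

The new difficulty is that a rare group of outlying queries, whose edges are unusually long, might create a hub. We therefore treat all radii at once.

**Proof** Suppose $\sup_{t\le\ell}\kappa(t)=o(\ell)$. Applying Proposition 9 to $V_t/(2\sqrt\ell)$ along arbitrary sequences $t\le\ell$ gives

$$\sup_{t\le\ell}\mathrm E|\nabla V_t|^2=o(\ell).\tag{12}$$

Assume $\varepsilon\le1$ and put $\theta=2(D+3)/\varepsilon$. Fix $\tau=1/J$, with $J$ an integer so large that $4\theta^2\tau\le1$ and $\tau\le\varepsilon/8$. Let $t_*=(1-\tau)\ell$ and

$$S_y=\{x:\gamma(B(x,\|x-y\|))\le e^{-t_*}\}.$$

Except with probability smaller than every power of $n$, each ball of mass $e^{-t_*}$ around a sample point contains at least $k$ other points. On that event, every point that has $X_1$ as a $k$-NN lies in $S_{X_1}$. It remains to bound $\gamma(S_y)$.

Divide $[0,t_*]$ into $J^2$ equal intervals $[s,t]$. If $x\in S_y$ and $r_t<\|x-y\|\le r_s$, then $V_t(x)\ge t_*$. Hence

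$$\gamma(S_y)\le e^{-V_{t_*}(y)}+e^{-(1-\tau)t_*}\sum_{[s,t]}W_{s,t}(y),\qquad W_{s,t}(y)=\int_{B(y,r_s)}e^{(1-\tau)V_t}\,d\gamma.\tag{13}$$

By (F3) and (12), $V_{t_*}(Y)\ge(1-2\tau)\ell$ except with probability smaller than every power of $n$.

Fix one interval and write $W=W_{s,t}$. Since $\nabla^2V_t\preceq I$, the function $W$ is bounded and log-concave. Also $W\ge e^{-V_s}$, so (F3) applies to $-\log W$. Thus $\Phi(q)=q^{-1}\log\mathrm EW(Y)^q$ is concave on $[0,\infty)$. We estimate it at $1$ and at $0$.

By Lemma 4(iii), $f=\sqrt{2(V_t-V_s)}$ is 1-Lipschitz, and $(\mathrm Ef)^2\le2\tau^2\ell$. Moreover,

$$\tfrac12f^2\le\frac{(\mathrm Ef)^2}{\tau}+\frac{(f-\mathrm Ef)_+^2}{2-\tau}.$$

Fubini's theorem and (F2) therefore give

$$\Phi(1)=\log\mathrm Ee^{(1-\tau)V_t-V_s}\le\log\mathrm Ee^{(1-\tau)f^2/2}\le2\tau\ell+O(1).$$

For the lower bound, convexity of relative entropy gives $\mathrm{KL}(\bar\nu_{s,0}\|\gamma)\le s$. The coupling in (F2), the tangent inequality for the convex function $V_t$, and (12) then give $\int V_t\,d\bar\nu_{s,0}\ge t-o(\ell)$. By Jensen's inequality,

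$$\Phi(0)\ge-s+(1-\tau)\int V_t\,d\bar\nu_{s,0}\ge-\tau\ell-o(\ell).$$

Concavity yields $\Phi(\theta)\le\theta\Phi(1)-(\theta-1)\Phi(0)\le4\theta\tau\ell$ for large $n$. By Markov's inequality, $\mathrm P(W(Y)>n^{\varepsilon/2})\le n^{-D-2}$.

So (13) gives $\gamma(S_{X_1})=O(n^{-1+3\varepsilon/4})$, except with probability $O(n^{-D-2})$. Given $X_1$, the number of other points in $S_{X_1}$ is binomial. Chernoff's bound and a union bound over the sample prove the first assertion. The moment bound follows because $N_k\le n$.

For the second assertion, suppose that along a subsequence $\kappa(t)\ge\beta\ell$ for some $t\le\ell$ and a fixed $\beta>0$. Then $t\ge\beta\ell/4$ by Lemma 4(ii). Lemma 4(iii) and (2) give $\|A_t-A_s\|_F^2\le2|t-s|$. So (d) holds at the sample size $n'=\lceil e^t\rceil$. ∎

### 5.3 Discussion

The common covariance is essential. Take Euclidean distance, $k=1$, $d=\lceil C\log n\rceil$ and

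$$\mu=\tfrac12\mathcal N(0,I)+\tfrac12\mathcal N(0,s^2I).$$

Let $C$ be a large constant. With probability tending to one, all points of the wide cluster have length at most $1.1s\sqrt d$ and mutual distances at least $1.2s\sqrt d$. If $s$ grows fast enough with $n$, the nearest neighbor of a wide point $x$ is then, with probability tending to one, the narrow point $y$ that maximizes $\langle x,y\rangle$.

The law of this maximizer is rotation invariant. Its component along $x$ is $(1+o(1))\sqrt{2\ell}$ in probability, and its other $d-1$ components are standard normal. Thus $|y|^2\ge d+\ell$ with probability tending to one. Only a polynomially small fraction of the narrow points is that long, so (a) holds.

However, the proportion of a centered sphere covered by a centered ellipsoid decreases with the radius. An ellipsoid of vanishing $\gamma$-mass therefore contains $y$ with vanishing probability, and (c) fails. With unequal covariances, hubs can lie on the periphery of a cluster.

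Two further limits should be noted. The theorems concern the polynomial scale, so they leave room for milder skewness of $N_k$. They also cover norms only, and make no claim about cosine or fractional distances.

## 6. Hubness, Local Intrinsic Dimension and Distance Concentration

We now compare $\kappa_n$ with two quantities commonly associated with hubness. The first is the mean local intrinsic dimension of $\gamma$ at the nearest-neighbor scale,

$$\lambda_n=\mathrm E\,\frac{\partial\log\gamma(B(X,r))}{\partial\log r}\Big|_{r=r_\ell}=-r_\ell\Lambda'(r_\ell).$$

This is the growth exponent that estimators such as that of Levina and Bickel (2005) are designed to measure (see Houle, 2017).

**Proposition 10** *We have $\operatorname{tr}A_\ell\le\lambda_n\le2\operatorname{tr}A_\ell$. Consequently $\lambda_n^2/(4d)\le\kappa_n\le\lambda_n$.*

**Proof** Differentiate $\gamma(B(x,r))=r^d\int_{B(0,1)}\phi(x+rz)\,dz$. The logarithmic derivative at $r_\ell$ equals

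$$d-\int\langle y,y-x\rangle\,d\nu_{\ell,x}(y)=\operatorname{tr}\nabla^2V_\ell(x)-|\nabla V_\ell(x)|^2+\langle x,\nabla V_\ell(x)\rangle.$$

Its mean is $2\operatorname{tr}A_\ell-\mathrm E|\nabla V_\ell|^2$. By (F2), $\mathrm E|\nabla V_\ell|^2\le\mathrm E\|\nabla^2V_\ell\|_F^2\le\operatorname{tr}A_\ell$. The second claim follows from $0\preceq A_\ell\preceq I$ and Cauchy–Schwarz. ∎

In the setting of Theorem 2, polynomial hubness therefore requires $\lambda_n\gtrsim\log n$, and it is guaranteed by $\lambda_n\gtrsim\sqrt{d\log n}$.

The second quantity measures distance concentration. Let $R=\mathrm E\|X-Y\|$ and $L=\max_{|z|=1}\|z\|$. By (F2), distances fluctuate on a relative scale of at most $O(L/R)$. For Euclidean distance, $L/R$ has order $d^{-1/2}$.

**Corollary 11** *In the setting of Theorem 2, suppose $L/R=O(d^{-1/2})$. Then* (a)–(d) *hold if and only if $\liminf d/\log n>0$. This covers the $l_p$ norms with $1\le p\le2$ and $\Sigma=I$.*

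**Proof** Necessity follows from $\kappa_n\le d$. For sufficiency, by Proposition 10 it is enough to show that, for large $n$,

$$\lambda_n\ge\min\{R^2/(25L^2),\ R\sqrt\ell/(5L)\}.$$

Suppose first that $r_\ell\le R/2$. The mean $\nabla V_\ell(x)$ lies in $B(x,r_\ell)$. Hence $L\,\mathrm E|\nabla V_\ell|\ge R/\sqrt2-r_\ell\ge R/5$. Since $\lambda_n\ge\mathrm E|\nabla V_\ell|^2$, the bound follows.

Suppose next that $r_\ell>R/2$. Jensen's inequality gives $1/n\le\mathrm P(\|X-Y\|\le r_\ell)$, so $r_\ell\ge R-2L\sqrt\ell$ by (F2).

At the radius $r'=R+2L$ we have $\mathrm P(\|X-Y\|\le r')\ge1-1/e$. So $\gamma(B(X,r'))\ge1/4$ with probability above $1/2$. The Lipschitz property in Lemma 4(ii) then gives $\Lambda(r')\le5$. Since $\Lambda$ is convex by (F1),

$$\lambda_n\ge\frac R2\cdot\frac{\ell-5}{2L(\sqrt\ell+1)}\ge\frac{R\sqrt\ell}{5L}.\qquad∎$$

The maximum norm behaves differently.

**Corollary 12** *For standard normal data, the $l_\infty$ norm and $k=n^{o(1)}$, conditions* (a)–(d) *hold if and only if $d\asymp\log n$. If $d/\log n\to\infty$, then $\lambda_n/\log n\to\infty$, yet the largest hub has size $n^{o(1)}$ in probability.*

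**Proof** Let $\zeta,\zeta'$ be independent standard normal scalars, and put $v_r(x)=-\log\mathrm P(|\zeta'-x|\le r)$. Balls are products of intervals. So at $r=r_t$ we have $t=d\,\mathrm Ev_r(\zeta)$ and $A_t=a_rI$, where $a_r=\mathrm E[v_r(\zeta)(\zeta^2-1)]>0$.

If $d\asymp\ell$, then $r_\ell$ stays in a compact subset of $(0,\infty)$, and $\kappa_n\asymp\ell$. If $d=o(\ell)$, then $\kappa_n=o(\ell)$. If $d/\ell\to\infty$, then $r_t\to\infty$ uniformly for $t\le\ell$. In that case Cauchy–Schwarz and dominated convergence give

$$\frac{\kappa(t)}t=\frac{a_r^2}{\mathrm Ev_r}\le\mathrm E[v_r(\zeta)(\zeta^2-1)^2]\to0,$$

so Theorem 3 applies. Passing to subsequences proves the equivalence.

Finally, on each bounded interval $v_r\le e^{-r^2/2+O(r)}$, whereas $\mathrm Ev_r\ge\mathrm P(|\zeta-\zeta'|>r)=e^{-r^2/4+o(r^2)}$. The Gaussian law reweighted by $v_r$ therefore escapes to infinity as $r\to\infty$. Hence, when $d/\ell\to\infty$, we have $\lambda_n/\ell\ge a_{r_\ell}/\mathrm Ev_{r_\ell}\to\infty$. ∎

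## 7. Conclusion

For $n^{o(1)}$ Gaussian clusters with a common covariance and $k=n^{o(1)}$, we showed that polynomial hubs, the prevalence of antihubs, and spatial centrality are the same phenomenon in every norm. It occurs exactly when the centrality dimension has order $\log n$. Within this class, the centrality explanation of Radovanović et al. (2010) is correct and complete. Their explanation by intrinsic dimensionality holds once dimension is measured by $\operatorname{tr}A_\ell^2$, and can fail for the usual growth exponent.

Natural directions for future work are a sharp relation between $\kappa_n/\log n$ and the size of the hubs, estimation of $\kappa_n$ from data, and a criterion for unequal covariances that accounts for peripheral hubs.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

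F. Angiulli. On the behavior of intrinsically high-dimensional spaces: Distances, direct and reverse nearest neighbors, and hubness. *Journal of Machine Learning Research*, 18(170):1–60, 2018.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90:5–43, 1999.

S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

H. Chen. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.

W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.

A. De, S. Nadimpalli, and R. A. Servedio. Convex influences. arXiv:2109.03107, 2021.

A. Flexer and D. Schnitzer. Choosing $\ell^p$ norms in high-dimensional spaces based on hub analysis. *Neurocomputing*, 169:281–287, 2015.

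K. Hara, I. Suzuki, M. Shimbo, K. Kobayashi, K. Fukumizu, and M. Radovanović. Localized centering: Reducing hubness in large-sample data. In *Proceedings of AAAI*, 2015.

M. E. Houle. Local intrinsic dimensionality I: An extreme-value-theoretic foundation for similarity applications. In *Proceedings of SISAP*, 2017.

E. Levina and P. J. Bickel. Maximum likelihood estimation of intrinsic dimension. In *Advances in Neural Information Processing Systems 17*, pages 777–784, 2005.

T. Low, C. Borgelt, S. Stober, and A. Nürnberger. The hubness phenomenon: Fact or artifact? In *Towards Advanced Data Analysis by Combining Soft Computing and Statistics*. Springer, 2013.

C. M. Newman and Y. Rinott. Nearest neighbors and Voronoi volumes in high-dimensional point processes with various distance functions. *Advances in Applied Probability*, 17(4):794–809, 1985.

C. M. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Advances in Applied Probability*, 15(4):726–751, 1983.

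G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46(3):1441–1454, 2018.

G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115:375–392, 1982.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16:1–33, 1970.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11:2487–2531, 2010.

E. M. Stein. Interpolation of linear operators. *Transactions of the American Mathematical Society*, 83:482–492, 1956.

I. Suzuki, K. Hara, M. Shimbo, M. Saerens, and K. Fukumizu. Centering similarity measures to reduce hubs. In *Proceedings of EMNLP*, 2013.

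M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.
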